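\documentclass[pre,onecolumn,a4paper]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal learning rates and learning curves for noisy cross-situational lexicon acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A word can be learned by comparing the situations in which it is heard. We determine the best performance that any learner can achieve when $N$ words name $N$ objects, each word is heard in a context of $C+1$ objects, and its referent is missing from the context with probability $\gamma$. Let
$\Delta=\big[\sqrt{(1-\gamma)(N-1-C)}-\sqrt{\gamma(C+1)}\,\big]^2/(N-1)$.
The optimal learning rate is $-\ln[1-(\phi_1+\phi_2)\Delta]$ for randomly sampled words, where $\phi_1,\phi_2$ are the two lowest word frequencies, and $-(2/N)\ln(1-\Delta)$ for words presented in cyclic order. These rates are at least twice those of the minimal associative algorithm of Tilles and Fontanari, and a polynomial-time rule attains them using the same co-occurrence counts. For large lexicons we obtain the exponent of the learning error of both algorithms before and after the lexicon is acquired, with matching lower bounds. When $C$ is proportional to $N$, optimal learning ends in a jump from a positive power of $N$ wrong words to none. For equiprobable words we also find the limiting probability of complete success across this jump.
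\end{abstract}

\maketitle

\section{Introduction}

A child who hears a new word is usually surrounded by many things it could name. Two ways of reducing this ambiguity have received much attention. In cross-situational learning, the child looks for what the different uses of the word have in common \cite{Siskind,Yu}. Under mutual exclusivity, the child assumes that different words name different things \cite{Markman}. To judge either mechanism, one needs to know how much can be learned from a given amount of experience by any means at all.

The standard solvable model has $N$ words, $N$ objects, and contexts made of the referent and $C$ random confounders \cite{Smith06,Blythe10}. Tilles and Fontanari \cite{TF} analyzed the minimal associative algorithm, which gives each word the object most often seen with it. Its error decays exponentially, at the rates
\begin{equation}\label{old}
\alpha_r=\ln\frac{N(N-1)}{C+(N-1)^2},\qquad \alpha_d=\frac1N\ln\frac{N-1}{C}
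\end{equation}
for uniform random and for deterministic sampling of words. This result concerns one algorithm, noiseless contexts, and long times at fixed $N$.

Later work relaxed these restrictions separately. The same authors studied out-of-context words by simulation and finite-size scaling \cite{TFnoise}, and Blythe et al.\ \cite{Blythe16} showed that a single word can remain learnable under such noise. For noiseless contexts, Reisenauer et al.\ \cite{RSB} characterized learning under mutual exclusivity by the absence of loops of candidate meanings, and estimated learning times from the slowest loops. Holehouse and Blythe \cite{HB} added finite memory, again with the referent always present.

Here we remove the three restrictions together. We find the optimal learning rates over all learners, for every $N$, $C$, noise level and set of word frequencies; see Eqs.~(\ref{rr}) and (\ref{rd}). We then let $N$ grow with time and obtain the error exponent along the learning curve, Eqs.~(\ref{etam}) and (\ref{etas}). This shows when the exponential law of Ref.~\cite{TF} sets in, and that optimal learning can end discontinuously. Finally we resolve the moment of completion, Eqs.~(\ref{bessel}) and (\ref{step}).

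Section~\ref{scen} defines the model and the learners. Section~\ref{rates} treats a fixed lexicon, Sect.~\ref{large} large lexicons, and Sect.~\ref{window} the completion of learning. Each of these three derivations is summarized in a theorem. In Sect.~\ref{disc} we compare the results with the closest earlier work.

\section{Cross-situational learning with noise}\label{scen}

The lexicon is a uniformly random bijection $\pi$ from $N\ge2$ words to $N$ objects. A trial consists of a target word $h$ and a context of $C+1$ distinct objects, with $0\le C\le N-2$. With probability $1-\gamma$ the context is uniform among the sets containing $\pi(h)$. Otherwise it is uniform among the sets that do not contain $\pi(h)$. Contexts are independent given $\pi$ and the targets. We put $q_N=(C+1)/N$ and assume
\[
0\le\gamma<\gamma_c=1-q_N .
\]
At the critical value $\gamma_c$ of Refs.~\cite{TF,TFnoise} the contexts are independent of $\pi$. The case $\gamma>\gamma_c$ reduces to ours on replacing each context by its complement.

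In \emph{random sampling} the targets are drawn independently with probabilities $0<\phi_1\le\phi_2\le\dots\le\phi_N$. In \emph{deterministic sampling} the words are presented in cyclic order. After $t$ trials, word $h$ has been heard $k_h$ times, and $p_{hi}$ of its contexts have contained object $i$.

A \emph{learner} is any rule, possibly randomized, that guesses an object for each word from the complete record of trials. It may know all the parameters. Its error is the expected fraction of wrong guesses, and $E_*$ denotes the smallest error of any learner. Two learners will concern us.
\begin{itemize}
\item The \emph{minimal algorithm}, with error $E_m$, maximizes $p_{hi}$ over $i$ for each $h$ separately and breaks ties at random.
\item The \emph{assignment algorithm}, with error $E_a$, returns any bijection $\omega$ that maximizes the score $\sum_h p_{h\omega(h)}$. This takes polynomial time \cite{Kuhn} and requires no knowledge of $\gamma$ or the $\phi_h$.
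\end{itemize}
The posterior probability of a bijection $\omega$ is proportional to
\begin{equation}\label{post}
\prod_h\Big(\frac{1-\gamma}{q_N}\Big)^{p_{h\omega(h)}}\Big(\frac{\gamma}{1-q_N}\Big)^{k_h-p_{h\omega(h)}} ,
\end{equation}
with $0^0=1$. This is a nondecreasing function of the score, so the assignment algorithm maximizes the probability of getting the entire lexicon right. When computing probabilities of events we label objects so that $\pi(h)=h$. We write $\av{\cdot}$ for expectation.

\section{Learning rates for a fixed lexicon}\label{rates}

The learning rate of a learner with error $E$ is $-\lim_{t\to\infty}t^{-1}\ln E$; it may be infinite when $C=\gamma=0$. We use Chernoff's theorem \cite{Chernoff}: if $S$ is a sum of $n$ independent copies of a bounded variable $X$, and $\rho=\inf_{z\ge1}\av{z^X}$, then $\Pr(S\ge0)\le\rho^n$ and $\Pr(S\ge0)^{1/n}\to\rho$.

\subsection{A single word}

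Fix $j\ne h$. In a trial with target $h$, the difference $p_{hj}-p_{hh}$ falls by one with probability $a$ and rises by one with probability $b$, where
\[
a=\frac{(1-\gamma)(N-1-C)}{N-1},\qquad b=\frac{\gamma(C+1)}{N-1}.
\]
Since $a-b=N(\gamma_c-\gamma)/(N-1)>0$, we have
\begin{equation}\label{Delta}
\inf_{z\ge1}\,(1-a-b+a/z+bz)=1-\Delta,\qquad \Delta=(\sqrt a-\sqrt b)^2 .
\end{equation}
The gain in score of a permutation $\omega$ over the true lexicon is $S_\omega=\sum_h(p_{h\omega(h)}-p_{hh})$. It takes one such step in each trial whose target is moved by $\omega$.

\subsection{The whole lexicon with random sampling}

If a fraction $f$ of the trials contribute steps, the Chernoff constant per trial is $1-f\Delta$. The minimal algorithm can fail on $h$ only if $p_{hj}\ge p_{hh}$ for some $j\neq h$, and then it fails with probability at least $1/2$. Hence
\begin{equation}\label{s1}
\frac1{2N}\Pr(p_{12}\ge p_{11})\le E_m\le(N-1)(1-\phi_1\Delta)^t .
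\end{equation}
The assignment algorithm can fail only if $S_\omega\ge0$ for some $\omega$ other than the identity, and such an $\omega$ moves at least two words.

For a bound on all learners, reveal the referents of words $3,\dots,N$. Two equally likely lexicons remain, and by Eq.~(\ref{post}) it is optimal to choose the one with the higher score. Word 1 is then wrong with probability at least $\frac12\Pr(S_{(12)}\ge0)$. Thus
\begin{equation}\label{s2}
\frac1{2N}\Pr(S_{(12)}\ge0)\le E_*\le E_a\le N!\,[1-(\phi_1+\phi_2)\Delta]^t .
\end{equation}
By Chernoff's theorem, the two ends of Eq.~(\ref{s1}) have the same exponential rate, and so do the two ends of Eq.~(\ref{s2}).

\subsection{The whole lexicon with deterministic sampling}

Now $k_h=t/N+O(1)$. The same inequalities hold with $(1-\Delta)^{\lfloor t/N\rfloor}$ and $(1-\Delta)^{2\lfloor t/N\rfloor}$ as the exponential factors, and their ends again match.

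No other order of presentation is better. For any sequence of targets independent of $\pi$ and of the context draws, the two least presented words receive at most $2t/N$ trials together. Reveal all other referents. Additional trials cannot increase the error of the optimal test between the two remaining lexicons. So $E_*$ is at least $1/(2N)$ times the probability that a sum of $\lfloor2t/N\rfloor$ steps is nonnegative. We have proved the following.

\begin{theorem}
For all $N$, $C$ and $\gamma<\gamma_c$, the learning rate $\alpha^m$ of the minimal algorithm and the optimal rate $\alpha^*$ are
\begin{align}
\alpha^m_r&=-\ln(1-\phi_1\Delta), & \alpha^*_r&=-\ln[1-(\phi_1+\phi_2)\Delta],\label{rr}\\
\alpha^m_d&=-\tfrac1N\ln(1-\Delta), & \alpha^*_d&=-\tfrac2N\ln(1-\Delta),\label{rd}
\end{align}
for random and deterministic sampling respectively. The assignment algorithm attains $\alpha^*$. No learner exceeds $\alpha_d^*$ under any nonadaptive order of presentation.
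\end{theorem}

For $\gamma=0$ and $\phi_h=1/N$, the rates $\alpha^m$ reduce to Eq.~(\ref{old}). We have $\alpha_d^*=2\alpha_d^m$, and $\alpha^*_r>2\alpha^m_r$ because $1-(\phi_1+\phi_2)\Delta<(1-\phi_1\Delta)^2$. Near the critical noise,
\[
\Delta\sim\frac{N}{N-1}\,\frac{(\gamma_c-\gamma)^2}{4\gamma_c(1-\gamma_c)},
\]
in agreement with the scaling variable found numerically in Ref.~\cite{TFnoise}.

\section{Effects of lexicon size}\label{large}

Learning rates describe a stage at which even one mistake is unlikely. To follow the acquisition itself, let $N\to\infty$ with $\gamma$ fixed and $q_N\to q\in[0,1-\gamma)$. Put $s=\phi_1t$ for random sampling and $s=t/N$ for deterministic sampling, and let
\[
s/\ln N\to\sigma\in(0,\infty).
\]
For random sampling we assume that there is a set $W$ of $N^{1-o(1)}$ words with $\max_{h\in W}\phi_h/\phi_1\to1$. This holds for uniform frequencies. It also holds for Zipf's law, with $W$ the $\lfloor N/\ln N\rfloor$ rarest words. For deterministic sampling we exclude the case $q=\gamma=0$, in which learning is faster than this time scale.

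Set $G(0)=1$, and for $0<r\le1$ define
\begin{align}
G(r)&=\inf_{z\ge1}\,[\gamma+(1-\gamma)z^{-r}]\,(1-q+qz)^r\nonumber\\
&=\Big[(1-\gamma)^{\frac1{1+r}}q^{\frac r{1+r}}+\gamma^{\frac1{1+r}}(1-q)^{\frac r{1+r}}\Big]^{1+r}.\label{G}
\end{align}
The infimum is at $z^{1+r}=(1-\gamma)(1-q)/(\gamma q)$, or at $z\to\infty$ if $\gamma q=0$. Note that $G(1)=\lim(1-\Delta)$. Let
\[
\psi(r)=1-G(r)\ \ \text{(random sampling)},\qquad \psi(r)=-\ln G(r)\ \ \text{(deterministic sampling)}.
\]
For $q>0$, $G(r)=\av{\Lambda^{1/(1+r)}}^{1+r}$, where $\Lambda$ equals $(1-\gamma)/q$ with probability $q$ and $\gamma/(1-q)$ otherwise. Thus $G$ is a decreasing power mean. Moreover $\ln G$ is convex, being the perspective of the convex function $\theta\mapsto\ln\av{\Lambda^\theta}$. Hence $\psi$ is increasing and concave. For $q=0$ we have $G(r)=\gamma$ for all $r>0$.

\subsection{Performance of the two algorithms}

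We adapt Gallager's bounding method \cite{Gallager}. Fix $r\in[0,1]$ and a set $A$ of $m$ words. Let $F_A$ be the event that $S_\omega\ge0$ for some permutation $\omega$ that moves exactly the words of $A$.

Condition on the targets and on the indicator $I$, for each trial, that the referent is present. In each trial a specified wrong object then appears with probability at most $q'=(C+1)/(N-1)$, and trials are independent. For $z\ge1$, the union bound and Markov's inequality bound the conditional probability of $F_A$ by
\[
m!\prod z^{-I}(1-q'+q'z),
\]
the product being over trials with target in $A$. A probability bounded by $y$ is also bounded by $y^r$. Raising to the power $r$, averaging over the indicators and optimizing $z$, we get
\[
\Pr(F_A\mid k_1,\dots,k_N)\le(m!)^r\,g^{\sum_{h\in A}k_h},
\]
where $g\le1$ is $G(r)$ with $q'$ in place of $q$. The average of the last factor is at most $e^{-ms(1-g)}$ for random sampling and at most $g^{m\lfloor s\rfloor}$ for deterministic sampling. In both cases
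\[
\Pr(F_A)\le(m!)^r\xi^m,\qquad \xi=N^{-\sigma\psi(r)+o(1)},
\]
with $\xi$ independent of $A$. The same argument, applied to one word and its $N-1$ wrong objects, gives
\begin{equation}\label{u1}
E_m\le N^r\xi=N^{-[\sigma\psi(r)-r]+o(1)} .
\end{equation}

Let $M$ be the number of mistakes of the assignment algorithm. Then $M\neq1$, and for $m\geq 2$
\[
\Pr(M=m)\le\binom Nm(m!)^r\xi^m\le\frac{(N\xi)^m}{(m!)^{1-r}} .
\]
If $\sigma\psi(1)>1$, take $r=1$. Then $N\xi\to0$ and $\av M=O((N\xi)^2)$, so
\begin{equation}\label{u2}
E_a\le N^{1-2\sigma\psi(1)+o(1)} .
\end{equation}
If $\sigma\psi(1)<1$, take any $r<1$. Since $m!\ge(m/e)^m$, we have $\Pr(M=m)\le2^{-m}$ whenever $m\ge m_0=(2eN\xi)^{1/(1-r)}$. Thus $\av M\le m_0+2$. Here $m_0\to\infty$ because $\sigma\psi(r)<1$, and so
\begin{equation}\label{u3}
E_a\le N^{-[\sigma\psi(r)-r]/(1-r)+o(1)} .
\end{equation}

\subsection{Limits on all learners}

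The matching lower bounds come from words with unusually poor evidence. Choose integers $0\le n\le k=O(\ln N)$, with $n=0$ if $q=0$. For deterministic sampling, $k$ is the more common of the at most two values of $k_h$, and $W$ is the set of words with $k_h=k$. Define
\[
V=\{h\in W:\ k_h=k,\ p_{h\pi(h)}=n\},\qquad Q=\binom kn q_N^{\,n}(1-q_N)^{k-n}.
\]
The set $V$ is independent of $\pi$. Suppose that, uniformly in $h\in W$,
\[
\Pr(h\in V)=N^{-\mu+o(1)},\qquad Q=N^{-\nu+o(1)} .
\]

We need two approximate independence properties.
\begin{enumerate}
\item[(a)] For at most four distinct words of $W$, the probability that all lie in $V$ is $1+o(1)$ times the product of the individual probabilities. For deterministic sampling the factorization is exact. For random sampling, $k^2/t$, $k\phi_h$ and $t\phi_h^2$ tend to zero, so the multinomial probability is asymptotic to a product of Poisson probabilities.
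\item[(b)] Given $h\in V$, one specified wrong object has count $n$ with probability $(1+o(1))Q$. Two specified wrong objects both have count $n$ with probability $(1+o(1))Q^2$. Indeed, in each of the $k$ trials, every relevant pattern of presence and absence has $1+O(1/N)$ times the probability it would have for independent Bernoulli($q_N$) variables.
\end{enumerate}
Also, given $V$ and $\pi$, the contexts of different words in $V$ are independent.

\emph{Ties within one word.} Take $h\in V$ and $L=\min\{N-1,\max(1,\lfloor1/(2Q)\rfloor)\}$ wrong objects. By (b) and Bonferroni's inequality, one of them has count $n$ with probability at least $LQ/2\ge\frac18\min(1,NQ)$ for large $N$. The minimal algorithm then fails on $h$ with probability at least $1/2$. Summing over $W$,
\begin{equation}\label{l1}
E_m\ge N^{-\mu-\max(\nu-1,0)+o(1)} .
\end{equation}

\emph{Confusion among many words.} Suppose $\mu+\nu<1$, and put $m=\lfloor\av{|V|}/4\rfloor=N^{1-\mu+o(1)}$, so that $mQ\to\infty$. By (a) and Chebyshev's inequality, $|V|\ge2m$ with probability tending to one.

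Condition on the targets and on $V$, fix $A\subset V$ with $|A|=m$, and reveal $\pi$ outside $A$. There remain $m!$ equally likely lexicons, and only the contexts of words in $A$ carry information about them. Under each lexicon, the list of these contexts is uniform on a fraction $Q^m$ of all possible lists. Sum over lists the probability of the list under the lexicon guessed for it. This shows that any learner is right on all of $A$ with probability at most $1/(m!\,Q^m)$.

Among $2m$ given words of $V$, the learner therefore gets $m$ or more right with probability at most
\[
\binom{2m}{m}\frac1{m!\,Q^m}\le\Big(\frac{4e}{mQ}\Big)^m\to0 .
\]
So every learner makes at least $m$ mistakes with probability tending to one, and
\begin{equation}\label{l2}
E_*\ge N^{-\mu+o(1)}\qquad(\mu+\nu<1).
\end{equation}

\emph{Confusion between two words.} Suppose $\mu+\nu>1$. Call a pair $h,j\in V$ exchangeable if $p_{h\pi(j)}=p_{j\pi(h)}=n$. By (a) and (b), a given pair in $W$ is exchangeable with probability $N^{-2(\mu+\nu)+o(1)}$. Two pairs covering $l=3$ or $4$ words are both exchangeable with probability at most $N^{-l(\mu+\nu)+o(1)}$. By Bonferroni's inequality, an exchangeable pair exists with probability $N^{2(1-\mu-\nu)+o(1)}$.

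In that event $\pi$ lies in the set $T$ of lexicons whose score equals that of some other lexicon. Given the data, no single lexicon carries more than half of the posterior mass of $T$. Hence any learner makes a mistake with probability at least $\frac12\Pr(\pi\in T)$, and
\begin{equation}\label{l3}
E_*\ge N^{1-2(\mu+\nu)+o(1)}\qquad(\mu+\nu>1).
\end{equation}

\subsection{The learning curves}

It remains to choose $k$ and $n$. First let $q>0$. For $r\in[0,1]$ put
\[
y_r=\Big[\frac{(1-\gamma)q^r}{G(r)}\Big]^{\frac1{1+r}} .
\]
Let $\kappa_r=\sigma G(r)$ for random sampling and $\kappa_r=\sigma$ for deterministic sampling. Take $k\sim\kappa_r\ln N$ and $n=\lfloor y_rk\rfloor$. Write $D(y\|y')=y\ln\frac y{y'}+(1-y)\ln\frac{1-y}{1-y'}$, with the convention that terms with a zero prefactor vanish. Stirling's formula gives
\[
\mu_r=\sigma-\kappa_r+\kappa_r\ln\frac{\kappa_r}{\sigma}+\kappa_rD(y_r\|1-\gamma),\qquad \nu_r=\kappa_rD(y_r\|q).
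\]
These are continuous in $r$, and $\mu_0=0$. By Eq.~(\ref{G}), $1-y_r=[\gamma(1-q)^r/G(r)]^{1/(1+r)}$. Substitution yields $D(y_r\|1-\gamma)+rD(y_r\|q)=-\ln G(r)$, and therefore
\begin{equation}\label{key}
\mu_r+r\nu_r=\sigma\psi(r).
\end{equation}

For the minimal algorithm, take $r=0$ if $\nu_0\le1$. Otherwise take $r=1$ if $\nu_1\ge1$. In the remaining case take an $r$ with $\nu_r=1$. Each time, Eqs.~(\ref{l1}) and (\ref{key}) give $E_m\ge N^{-[\sigma\psi(r)-r]+o(1)}$, which matches Eq.~(\ref{u1}).

If $\sigma\psi(1)>1$, then Eq.~(\ref{l3}) with $r=1$ matches Eq.~(\ref{u2}). If $\sigma\psi(1)<1$, then $\mu_1+\nu_1<1$. Let $r_0<1$ be the smallest number in $[0,1]$ such that $\mu_r+\nu_r<1$ on $(r_0,1]$. Either $r_0=0$ or $\mu_{r_0}+\nu_{r_0}=1$. In both cases Eq.~(\ref{key}) gives
\[
\mu_{r_0}=\frac{\sigma\psi(r_0)-r_0}{1-r_0}.
\]
Applying Eq.~(\ref{l2}) for fixed $r>r_0$ and letting $r\downarrow r_0$ matches Eq.~(\ref{u3}).

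Finally let $q=0$. Take $n=0$ and, for random sampling, $k=\lfloor\gamma\sigma\ln N\rfloor$. Then $\nu=0$ and $\mu=\sigma\psi(1)$ for both sampling schemes. Equation~(\ref{l3}) matches Eq.~(\ref{u2}), while Eqs.~(\ref{l1}) and (\ref{l2}) match Eqs.~(\ref{u1}) and (\ref{u3}) as $r\downarrow0$. This completes the proof of our main result.

\begin{theorem}
Under the assumptions of this section, $E_m=N^{-\eta_m+o(1)}$, where
\begin{equation}\label{etam}
\eta_m=\sup_{0\le r\le1}\,[\sigma\psi(r)-r].
\end{equation}
For $\sigma\ne\sigma_c=1/\psi(1)$, both $E_*$ and $E_a$ equal $N^{-\eta_*+o(1)}$, where
\begin{equation}\label{etas}
\eta_*=\begin{cases}\displaystyle\sup_{0\le r<1}\frac{\sigma\psi(r)-r}{1-r}, & \sigma<\sigma_c,\\[3mm] 2\sigma\psi(1)-1, & \sigma>\sigma_c.\end{cases}
\end{equation}
If $\sigma<\sigma_c$, then $\eta_*<1$ and every learner gets at least $N^{1-\eta_*-o(1)}$ words wrong with probability tending to one. If $\sigma>\sigma_c$, the assignment algorithm gets every word right with probability tending to one.
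\end{theorem}

Here $\eta_*<1$ holds because each ratio in the first line of Eq.~(\ref{etas}) is at most $\sigma\psi(1)$. For random sampling, the shortest possible time to acquire the lexicon is thus asymptotically $\ln N/(\phi_1\Delta)$. This is $N\ln N/\Delta$ for uniform frequencies and $N\ln^2N/\Delta$ for $\phi\propto1/\text{rank}$.

For $q>0$ the final stage is abrupt. As $\sigma\uparrow\sigma_c$, the concavity of $\psi$ gives
\[
1-\eta_*=\inf_{r<1}\frac{1-\sigma\psi(r)}{1-r}\ \longrightarrow\ J=\frac{\psi'(1)}{\psi(1)}>0 .
\]
So about $N^J$ words, which no learner could have resolved just before $\sigma_c$, are all resolved just after it. Without noise, $J=q\ln(1/q)/(1-q)$ for random sampling and $J=1$ for deterministic sampling. For $q=0$ the exponent is continuous.

The minimal algorithm has no such jump. The law $\frac{N-1}{2}e^{-\alpha t}$ of Ref.~\cite{TF} corresponds to $r=1$ in Eq.~(\ref{etam}). It gives the correct power of $N$ exactly when $\sigma\psi'(1)\ge1$, and overestimates the error before then. The exponent $\eta_m$ reaches one at
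\[
\sigma_m=\inf_{0<r\le1}\frac{1+r}{\psi(r)}\in[\sigma_c,2\sigma_c].
\]
For $q>0$ we have $\sigma_m>\sigma_c$, with $\sigma_m=2\sigma_c$ exactly when $J\ge1/2$. For noiseless random sampling this means $q\ge0.284\ldots$. For $q=0$ we have $\sigma_m=\sigma_c$. Doubling the learning rate therefore halves the acquisition time only when the contexts are ambiguous enough.

\section{Effects of noise on the completion of learning}\label{window}

We now magnify the neighborhood of $\sigma_c$ for uniform random sampling. Fix a real $x$ and put
\[
s=\frac{\ln N+x}{\Delta},\qquad t=\lfloor Ns\rfloor,\qquad d=e^{-x},
\]
so that $e^{-s\Delta}=d/N$. Let $P_*$ be the probability that the assignment algorithm gets every word right. By Sect.~\ref{scen}, no learner has a higher one.

We may let the $k_h$ be independent Poisson variables of mean $s$. Indeed, $P_*$ is nondecreasing in $t$, and Poisson totals with parameters $x-\varepsilon$ and $x+\varepsilon$ bracket $t$ with probability tending to one. Limits therefore transfer to fixed $t$ wherever they are continuous in $x$. The records of different words are now independent.

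\subsection{Noiseless contexts}

Let $\gamma=0$ and $\lambda=C/(N-1)=1-\Delta$. Suppose that $\lambda\ln N\to c\in[0,\infty]$, and set
\[
u=de^{-c},\qquad v=d-u .
\]
The posterior is uniform on the $Z$ lexicons consistent with the data, so $P_*=\av{1/Z}$.

Since $s=\ln N+x+s\lambda$ and $s\lambda\to c$, the number $U$ of unheard words tends to a Poisson variable of mean $u$. Draw an arrow $h\to j$ if $h$ has been heard and $j\ne h$ occurred in all its contexts. A given arrow has probability
\[
\beta_1=e^{-s}(e^{s\lambda}-1)=\frac{v+o(1)}N .
\]
Two given arrows from the same word have joint probability $\beta_2\le e^{-s}(e^{s\lambda^2}-1)=o(1/N)$. For finite $c$ this estimate follows from $s\lambda^2\to0$. For $c=\infty$ it follows from $Ne^{-s(1-\lambda^2)}=de^{-\lambda(\ln N+x)}$.

Consider the directed cycles, which are the candidate loops of Ref.~\cite{RSB}. The union of two distinct overlapping cycles contains a word with two outgoing arrows. A fixed overlapping configuration on $m$ words thus occurs $O(N^m\beta_1^{m-1}\beta_2)=o(1)$ times in expectation. Cycles of bounded length are therefore disjoint with probability tending to one. By the method of factorial moments, the numbers of cycles of lengths $\ell=2,3,\dots$ tend to independent Poisson variables of means $v^\ell/\ell$.

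Disjoint cycles can be rotated independently to give consistent lexicons. If $v\ge1$, the sum of the means diverges, so $Z\to\infty$ in probability and $P_*\to0$.

Let $v<1$. Starting from the unheard words, follow arrows backwards, examining one object at a time. After a bounded number of steps, each undiscovered word points to the next object independently, with conditional probability
\[
\frac{\beta_1-O(\beta_2)}{1-O(1/N)}=\frac{v+o(1)}N .
\]
If $v>0$, a word already discovered points to it with probability $O(\beta_2/\beta_1)\to0$. If $v=0$, no heard word is discovered, with probability tending to one. The explored set $R$, with the arrows inside it, therefore converges to a forest of $U$ independent Galton--Watson trees with Poisson($v$) offspring. These trees are finite; call their sizes $B_1,\dots,B_U$.

Given the exploration, the remaining words are independent. Each is conditioned on being heard and having no arrow into $R$, an event of probability $1-O(1/N)$. The estimates for $\beta_1$ and $\beta_2$ still hold, so their cycle counts have the same limit, independent of the forest. The expected number of cycles longer than $L$ is at most $\sum_{\ell>L}(v+o(1))^\ell$, which is small for large $L$. Hence all cycles are disjoint with probability tending to one, and their number $X$ tends to a Poisson variable of mean $-\ln(1-v)-v$.

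We can now count consistent lexicons. Words outside $R$ must use up the objects outside $R$, and can do so in $2^X$ ways. In a tree of size $B$, each of the $B-1$ heard words takes its own object or that of its parent. There is exactly one such injection for each choice of the object left over. The unheard words take the $U$ leftover objects in any order. Thus, in the limit,
\[
Z=2^X\,U!\,\prod_{i=1}^UB_i .
\]

We have $\av{2^{-X}}=\sqrt{(1-v)e^v}$. The generating function $f(\zeta)=\av{\zeta^B}$ satisfies $f=\zeta e^{v(f-1)}$, so
\[
\av{1/B}=\int_0^1f\,\frac{d\zeta}{\zeta}=\int_0^1(1-vf)\,df=1-\frac v2 .
\]
Averaging over $U$ gives the factor $e^{-u}\sum_j[u(1-v/2)]^j/(j!)^2=e^{-u}I_0(\sqrt{2u(2-v)})$, where $I_0$ is the modified Bessel function. Since $1/Z$ is bounded, $P_*$ converges to the product of this factor and $\sqrt{(1-v)e^v}$.

\subsection{Noisy contexts}

Let $\gamma>0$ be fixed and $q_N\to q\in(0,1-\gamma)$. Then $z=\sqrt{a/b}$ tends to a finite limit greater than one. For a cyclic permutation of $\ell$ words, the gain $S$ is a sum of $\ell$ independent terms $p_{hj}-p_{hh}$. Each term is a Poisson($sb$) variable minus an independent Poisson($sa$) variable. Tilting by $z^S$ gives, for any event $F$ determined by these terms,
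\begin{equation}\label{tilt}
\Pr(F)=(d/N)^\ell\,\av{z^{-S}\mathbf 1_F}_0 ,
\end{equation}
where under $\av\cdot_0$ all the Poisson variables have mean $s\sqrt{ab}$, which is of order $\ln N$. There are $N(N-1)\cdots(N-\ell+1)/\ell$ cycles of length $\ell$.

If $x>0$, the expected number of cycles with $S\ge0$ is at most $\sum_{\ell\ge2}d^\ell\av{z^{-S}\mathbf 1_{S\ge0}}_0$. Each term tends to zero by the central limit theorem, and is bounded by $d^\ell$ with $d<1$. So the sum tends to zero. The gain of a permutation is the sum of the gains of its cycles, and therefore $P_*\to1$.

If $x<0$, put $\ell=\lceil\ln\ln N/\ln d\rceil$ and $w=(\ln N)^{2/3}$. Let $Y$ count the cycles of length $\ell$ that have $S=1$ and all terms at most $w$ in absolute value. Under the tilted law, the local limit theorem gives $S=1$ a probability of order $(\ell\ln N)^{-1/2}$. Some term exceeds $w$ in absolute value with probability at most $2\ell\exp[-c_1(\ln N)^{1/3}]$ for a constant $c_1>0$, which is negligible in comparison. Since $d^\ell\ge\ln N$, Eq.~(\ref{tilt}) gives
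\[
\av Y\ge c_2\,d^\ell\,\ell^{-3/2}(\ln N)^{-1/2}\to\infty
\]
for a constant $c_2>0$.

Disjoint cycles contribute independently to $Y$. To handle overlaps, note that Markov's inequality gives $\Pr(p_{hj}-p_{hh}\ge-w)\le z^wd/N$. For two distinct wrong objects $j,j'$, the probability that both satisfy this condition is at most
\[
z^w\av{z^{(p_{hj}+p_{hj'})/2-p_{hh}}}=z^we^{-s\Delta'},
\]
where $1-\Delta'$ is the corresponding average for one trial. Writing $z$ also for its limit, strict convexity gives
\[
\lim(1-\Delta')=\Big(\gamma+\frac{1-\gamma}z\Big)(1-q+q\sqrt z)^2<\Big(\gamma+\frac{1-\gamma}z\Big)(1-q+qz)=\lim(1-\Delta).
\]
The bound for two objects is thus at most $z^wdN^{-1-\delta}$ for some fixed $\delta>0$.

There are at most $N^m(2\ell)^{2\ell}$ ordered pairs of distinct overlapping cycles that cover $m\le2\ell$ words. In each pair, some word has two different successors. These pairs contribute at most $2\ell\,(2\ell dz^w)^{2\ell}N^{-\delta}$ to $\av{Y^2}$, and this tends to zero because $\ell w=o(\ln N)$. Hence $\mathrm{Var}\,Y\le\av Y+o(1)$, and $Y>0$ with probability tending to one. The true lexicon then fails to maximize the score, so $P_*\to0$. Together the two subsections prove the following.

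\begin{theorem}
Let words be sampled uniformly and let $t=\lfloor N(\ln N+x)/\Delta\rfloor$.

(i) Suppose $\gamma=0$ and $C\ln N/N\to c\in[0,\infty]$. Put $u=e^{-x-c}$ and $v=e^{-x}-u$. Then
\begin{equation}\label{bessel}
P_*\to\begin{cases}\sqrt{1-v}\;e^{v/2-u}\,I_0\big(\sqrt{2u(2-v)}\big), & v<1,\\ 0, & v\ge1.\end{cases}
\end{equation}

(ii) Suppose $\gamma>0$ is fixed and $q_N\to q\in(0,1-\gamma)$. Then
\begin{equation}\label{step}
P_*\to\begin{cases}1, & x>0,\\ 0, & x<0.\end{cases}
\end{equation}
\end{theorem}

For $C\ll N/\ln N$, the limit in Eq.~(\ref{bessel}) is $e^{-d}I_0(2\sqrt d)$, and only unheard words matter. For $C\gg N/\ln N$ it is $\sqrt{(1-d)e^d}$ when $d<1$, and only loops matter. For $q>0$, any fixed amount of noise turns this smooth curve into a step. Noise makes near-ties of score unlikely, so short loops cease to cause errors.

\section{Discussion}\label{disc}

The model and the noiseless, equal-frequency case of $\alpha^m$ are those of Tilles and Fontanari \cite{TF}, who built on Smith et al.\ \cite{Smith06}. The extension of $\alpha^m$ to noise is a direct application of Chernoff's theorem. Our principal contributions are the bounds valid for every learner, the learning curves of Theorem 2, and the limit laws of Theorem 3.

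The closest earlier analysis of mutual exclusivity is that of Reisenauer et al.\ \cite{RSB}. It allows nonuniform confounders, which we do not. The loop criterion is theirs, and for $\gamma=0$ the sum of two word frequencies in Eq.~(\ref{rr}) already appears there, in the decay rate of a two-word loop. Their criterion relies on permanent elimination of candidates, which is impossible once the referent may be absent. They evaluate it by keeping the slowest modes or the loops of length two. In the uniform model, loops of every length contribute to Eq.~(\ref{bessel}), and they are the reason that the limit vanishes at $v=1$.

Related phenomena are known in the recovery of hidden permutations. Joint decoding improves error exponents in the bee-identification problem \cite{Tandon}. The Bhattacharyya coefficient, which plays the role of $1-\Delta$, governs the planted matching threshold \cite{Ding}. For matrices of independent Gaussian weights, Dai et al.\ \cite{Dai} found error curves for row-by-row and joint estimation, including a jump at the threshold of exact recovery. Theorem 2 has the same shape, but it does not follow from their results: our counts are discrete, dependent within each row, and based on a random number of exposures. The use of a fractional power in the union bound is due to Gallager \cite{Gallager}, and Eq.~(\ref{etam}) has the form of his random-coding exponent. Restricting attention to one type of record, as in our lower bounds, is also a standard device of information theory.

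Several questions remain. Theorem 3 does not cover Zipfian frequencies, deterministic sampling, or noise with $C=o(N)$. All our results assume unlimited memory and uniformly drawn confounders. Within those assumptions, Theorems 1 and 2 show that co-occurrence counts combined with a one-to-one constraint achieve the best possible learning rate and error exponent.

\end{document}
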